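# The empirical process of residuals of M-estimators up to dimension $n^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen (1996) expanded the empirical distribution function of residuals in a $p$-dimensional linear model, with error $o_P(n^{-1/2})$ on compact sets, for balanced designs and $p=o(n^{3/5})$. For robust M-estimators he verified his conditions for $p$ below $n^{15/28}$. We prove the same expansion when the leverages satisfy $\sum h_i^2=o(\sqrt n)$, which for balanced designs means $p=o(n^{3/4})$. The error density is assumed positive, with a locally Lipschitz second derivative. The result covers smooth centred monotone scores of two kinds: scores with six moments and derivative bounded away from zero, for every design, and bounded scores, if $\max h_i=o(\log^{-2}n)$. For balanced designs it also covers Huber's estimator. For least squares with normal errors the leverage condition is necessary, whatever the design. For smooth bounded nonmonotone scores, or if the density has only a bounded second derivative, we obtain $p=o(n^{2/3})$ in balanced designs.

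*Key words and phrases.* Residual empirical process, robust regression, leverage, increasing dimension.

## 1. Introduction

Assumptions about an error distribution are usually checked with residuals. These come from a fit that was often chosen with the same assumptions in mind. If $p$ parameters are fitted to $n$ observations, the method of fitting shifts the distribution of the residuals by an amount of order $p/n$. This exceeds the sampling error once $p^2/n$ is large. We ask for which designs the first order formula for the shift is accurate to $o(n^{-1/2})$.

The theory for fixed $p$ goes back to Koul (1969); see Koul (1992). Portnoy (1986) found the shift for M-estimators. The closest earlier result is Theorem 1 of Mammen (1996), which gives a locally uniform expansion for asymptotically linear estimators, balanced designs and $p=o(n^{3/5})$. Mammen verified its conditions for least squares in this range, up to logarithms. For smooth bounded scores he did so for $p=o(n^{15/28-\delta})$, $\delta>0$. Chen and Lockhart (2001) allow arbitrary designs with an intercept, but need $p^3\log^2p/n\to0$, so that the shift is negligible. For random designs with $p$ proportional to $n$, El Karoui (2013) and Bellec and Shen (2021) describe the limiting law of the residuals, though not to accuracy $o(n^{-1/2})$. The fixed design results of Lei, Bickel and El Karoui (2018) in that regime concern the coordinates of the estimator.

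We raise the exponents $3/5$ and $15/28$ to $2/3$ for the estimators that Mammen treated, under his assumption on the error density. With one more derivative of the density we reach $3/4$ for least squares, for smooth bounded monotone scores and for Huber's score. For smooth scores the balance condition is dropped or replaced by a logarithmic bound on the leverages. In the normal least squares problem our condition is necessary as well as sufficient.

Section 2 states an expansion for general estimators, with a bound for the remainder. Section 3 treats sharpness and statistical consequences. The results for M-estimators are in Section 5. Sections 4, 6 and 7 contain the proofs of the three theorems.

## 2. Expansion of the empirical distribution of residuals

Let
$$Y_i=X_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,$$
with nonrandom $X_i\in\mathbb R^p$ and i.i.d. errors with a fixed distribution function $F$ and density $f$. The design matrix $X$ has full rank and is normed so that $X^TX=I_p$. Let $V$ be its column space, and put
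$$H=XX^T=(h_{ij}),\qquad h_i=h_{ii},\qquad h_*=\max_i h_i,\qquad Q=\sum_i h_i^2 .$$
Then $p^2/n\le Q\le h_*p$. The design is called *balanced* if $h_*=O(p/n)$.

Functions and products of vectors are taken coordinatewise. For a function $k$ we write $k_i=k(\varepsilon_i)$ and $Ek=Ek(\varepsilon_1)$. For an estimator $\hat\theta$ with linear approximation $\theta+\sum X_i\chi(\varepsilon_i)$, put
$$u=X(\hat\theta-\theta),\qquad w=H\chi(\varepsilon),\qquad e=u-w .$$
The residuals are $\hat\varepsilon=\varepsilon-u$. Let $\hat F_n$ and $\tilde F_n$ be the empirical distribution functions of the residuals and of the errors. Define
$$\Delta(t)=f(t)\,n^{-1/2}\sum_i u_i+pn^{-1/2}\Big[f(t)\chi(t)+\tfrac12f'(t)E\chi^2\Big]$$
and $R_n=\sqrt n(\hat F_n-\tilde F_n)-\Delta$. Mammen's expansion is the statement
$$\sup_{|t|\le t_0}|R_n(t)|=o_P(1)\quad\text{for every }t_0>0. \tag{2.1}$$

Our first two conditions concern $f$ and $\chi$.

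**(B1)** The density $f$ is positive and twice differentiable. For some $\alpha\in[0,1]$, a bound $|f''(x)-f''(y)|\le C|x-y|^\alpha$ holds on each compact interval.

**(B2)** The function $\chi$ is Lipschitz, and continuously differentiable outside a finite set $N$. Moreover $E\chi=0$ and $E\chi^6<\infty$. It may depend on $n$ if its Lipschitz constant and sixth moment stay bounded.

Mammen's condition on $f$ implies (B1) with $\alpha=0$.

The accuracy of the linear approximation is described by a sequence $0\le q_n=O(p)$. Put
$$\Lambda(x)=\min(x^2,|x|),\qquad S(z)=\sum_i\Lambda(z_i),\qquad \bar x=\max(-1,\min(x,1)).$$

**(B3)** We have $S(e)=O_P(q_n)$. For every bounded measurable $k$,
$$\sum_i(k_i-Ek)e_i=O_P(q_n),\qquad \sum_ik_i\bar w_ie_i=O_P(q_n).$$

This allows some of the fitted values to be inconsistent.

Mammen's key assumption is that the fit changes by only $o_P(n^{-1/2})$ when the exact values of all errors near $t$ are discarded. We use instead two conditions on the map $\varepsilon\mapsto u(\varepsilon)$. For a square matrix $B$ write $[B]=|\operatorname{tr}B|+\|B\|_{HS}^2$, where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

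**(B4)** There are a constant $L\ge1$ and open sets $\Omega_n\subset\mathbb R^n$ with $P(\varepsilon\in\Omega_n)\to1$ such that the following holds. On $\Omega_n$ no residual lies in $N$, and $u$ is continuously differentiable, with Jacobian $J$. For $x,y\in\Omega_n$ there are positive diagonal matrices $D=D(x,y)$ and $D_1=D_1(x)$ with
$$\|D(u(x)-u(y))\|\le L\|D(x-y)\|,\qquad \|D_1J(x)D_1^{-1}\|_{op}\le L .$$

**(B5)** On $\Omega_n$ we have $J_{ii}=\chi'(\hat\varepsilon_i)X_i^T(I_p+B)X_i+b_i$, where $B$ and the $b_i$ are random and $[B]+\sum|b_i|=O_P(q_n)$.

The diagonal matrices in (B4) may be arbitrarily ill conditioned. This is what will let us treat bounded monotone scores without a lower bound on the Hessian.

**Theorem 1.** *Assume* (B1)–(B5). *Then for every $t_0>0$,*
$$\sup_{|t|\le t_0}|R_n(t)|=O_P\Big(\Big(\frac pn\Big)^{1/4}\sqrt{\log n}+\frac1{\sqrt n}\sum_ih_i^{(3+\alpha)/2}+\frac{q_n}{\sqrt n}\Big). \tag{2.2}$$
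*In particular, (2.1) holds if $\alpha=1$ and $Q+q_n=o(\sqrt n)$.*

The last assertion follows from (2.2) because $p^2\le nQ$. Our conditions are not formally weaker than Mammen's, since he does not assume differentiability in the data. They do cover the estimators for which he verified his conditions; see Section 5.

For general estimators there is a simple sufficient condition: the accuracy $\|e\|^2=O_P(p^2/n)$ that he assumed should hold also for the derivative of $e$.

**Corollary 1.** *Let the design be balanced. Assume* (B1), (B2) *and* (B4), *with a fixed $\chi$ that has a Lipschitz derivative. Suppose that*
$$\|e\|^2+\|J-H\operatorname{diag}(\chi'(\varepsilon))\|_{HS}^2=O_P(p^2/n).$$
*Then (2.1) holds for $p=o(n^{2/3})$.*

*Proof.* Take $q_n=p^{3/2}n^{-1/2}$. Condition (B3) follows from the Cauchy–Schwarz inequality, because $e\in V$ and $\|H(k(\varepsilon)-Ek)\|+\|w\|=O_P(\sqrt p)$. The matrix in the display has rank at most $p$, so its absolute diagonal entries sum to at most $\sqrt p$ times its Hilbert–Schmidt norm. Also $\sum h_i|\chi'(\hat\varepsilon_i)-\chi'_i|\le C\sqrt Q\|u\|=O_P(q_n)$. Hence (B5) holds with $B=0$. ∎

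## 3. Discussion of the expansion

Least squares satisfies (B3)–(B5) with $\chi(x)=x$, $e=0$, $J=H$ and $q_n=0$. It shows that the condition on $Q$ in Theorem 1 cannot be relaxed for any sequence of designs.

**Proposition 1.** *For least squares and standard normal errors, (2.1) holds if and only if $Q=o(\sqrt n)$.*

*Proof.* Only necessity remains to be shown. We have $\hat\varepsilon_i\sim N(0,1-h_i)$ and
$$\sqrt nR_n(1)=\sum_i\big[\mathbf I(\hat\varepsilon_i\le1)-\mathbf I(\varepsilon_i\le1)-f(1)u_i-h_if(1)/2\big].$$
For the indices with $h_i>0.99$, replace $\mathbf I(\hat\varepsilon_i\le1)$ by $1-\hat\varepsilon_i^2$. This defines a variable $R'\le R_n(1)$. Each modified summand has mean $h_i-F(1)-h_if(1)/2>0.02$. The other summands have mean $G(h_i)$, where
$$G(h)=F((1-h)^{-1/2})-F(1)-hf(1)/2 .$$
Here $G(0)=G'(0)=0$, $G''(h)$ has the sign of $2-3h$, and $G(1-)>0.03$. Thus $G(h)\ge ch^2$, and $m:=ER'\ge cQ/\sqrt n$.

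The correlation matrix of the residuals with $h_i\le0.99$ has operator norm at most $100$. By Schur's inequality the same holds for its entrywise powers. Expanding the indicators of these residuals in Hermite polynomials, we see that their sum has variance at most $100n$. The sum of the other squared residuals has variance at most $2n$, and $\operatorname{Var}\sum u_i\le n$. So $\operatorname{Var}R'\le C$. Cantelli's inequality gives $P(R_n(1)\ge m/2)\ge m^2/(m^2+4C)$. Therefore (2.1) forces $m\to0$. ∎

The exponent $2/3$ in Corollary 1 is also sharp. Take a balanced design with $p\sim n^{2/3}$, logistic errors and $\theta=0$. Let $\hat\theta=(1-\delta)X^TY$ with $\delta=\sqrt{p/n}$. Apart from the growth condition, the assumptions of the corollary hold with $\chi(x)=x$. Theorem 1 also applies with $\chi(x)=(1-\delta)x$, $q_n=0$ and $\alpha=1$. Comparing the two versions of $\Delta$, we find that the remainder for $\chi(x)=x$ tends to $-tf(t)-f'(t)E\varepsilon_1^2$. This does not vanish identically. To pass $n^{2/3}$ one must therefore use more than the size of $e$ and of its derivative.

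We turn to statistical consequences. Consider a balanced design with $p^2/n\to\infty$. By Theorem 2 below, $R_n=o_P(p/\sqrt n)$ for all $p=o(n)$ in case (a), and for all $p=o(n/\log^2n)$ in case (b). In these ranges the second term of $\Delta$, from which Mammen derived a bias toward the assumed error law, still dominates the remainder.

For a correctly specified likelihood, Mammen proposed to remove the bias by using the empirical distribution function $\hat F_{\mathrm{MOD},n}$ of $\hat\varepsilon_i+p\chi(\hat\varepsilon_i)/(2n)$. This correction also works in a larger range.

**Corollary 2.** *Let the assumptions of Theorem 2 hold with $\alpha=1$, $\psi=-f'/f$ and $E\psi'=E\psi^2$. If $Q=o(\sqrt n)$, then uniformly on compact sets*
$$\sqrt n\big(\hat F_{\mathrm{MOD},n}(t)-\tilde F_n(t)\big)=f(t)\,n^{-1/2}\sum_iu_i+o_P(1).$$

*Proof.* For large $n$ we have $\hat F_{\mathrm{MOD},n}(t)=\hat F_n(t')$, with $t'=t-p\chi(t)/(2n)+O(p^2/n^2)$. Equicontinuity of the empirical process gives
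$$\sqrt n(\tilde F_n(t')-\tilde F_n(t))=-\tfrac12pn^{-1/2}f(t)\chi(t)+o_P(1).$$
This cancels the second term of $\Delta(t)$, since $f'E\chi^2=-f\chi$. Section 6 shows that $S(e)=O_P(q_n)$ with $q_n=Q+\sqrt p$. Hence $\sum u_i=O_P(\sqrt{nq_n})$, and so $\Delta(t')-\Delta(t)=o_P(1)$. ∎

## 4. Proof of Theorem 1

We write $n(\hat F_n-\tilde F_n)(t)$ as the divergence of a vector field, plus a smooth function of $u$, plus a sum weighted by the $J_{ii}$. The divergence is bounded by a change of variables in $\mathbb R^n$. The other two parts produce $\Delta$.

The use of the diagonal of the Jacobian goes back to Stein (1981). The relation between divergences and Jacobian determinants on which Lemma 2 rests is familiar for Gaussian measures; see Ramer (1974) and Üstünel and Zakai (2000).

Adding $Q+\sqrt p$ to $q_n$ does not change the order of (2.2). So we assume $q_n\ge Q+\sqrt p$. We must show that $\sqrt nR_n=O_P(\rho_n)$, where
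$$\rho_n=(np)^{1/4}\sqrt{\log n}+\sum_ih_i^{(3+\alpha)/2}+q_n .$$
The letters $c$ and $C$ denote positive constants that may change. Statements involving $J$ refer to the event $\varepsilon\in\Omega_n$. The matrix $D_1JD_1^{-1}$ has rank at most $p$ and the same diagonal as $J$, so
$$|J_{ii}|\le L,\qquad \sum_i|J_{ii}|\le Lp. \tag{4.1}$$

We begin with linear fits. Let $\zeta$ be a function with $E\zeta=0$ and $E\zeta^6\le C$. Put $v=H\zeta(\varepsilon)$, $v_i^0=v_i-h_i\zeta_i$ and $w_i^0=w_i-h_i\chi_i$. The pair $(v_i^0,w_i^0)$ is independent of $\varepsilon_i$. Since $\sum_jh_{ij}^2=h_i$, the Marcinkiewicz–Zygmund inequality bounds the $L^6$ norms of $v_i,w_i,v_i^0,w_i^0$ by $C\sqrt{h_i}$.

**Lemma 1.** *For bounded $k$,*
$$\sum(k_i-Ek)w_i=pE(k\chi)+O_P(\sqrt p), \tag{4.2}$$
$$\sum h_ik_iw_i=O_P(Q+\sqrt p), \tag{4.3}$$
$$\sum k_iv_iw_i=p\,Ek\,E(\zeta\chi)+O_P(Q+\sqrt p), \tag{4.4}$$
$$\sum k_iv_iw_i^2=O_P(Q+\sqrt p), \tag{4.5}$$
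$$E\big\|H\big((k(\varepsilon)-Ek)v^0\big)\big\|^2=O(Q). \tag{4.6}$$

*Proof.* Let $E_j$ and $\operatorname{Var}_j$ refer to integration over $\varepsilon_j$ alone. If $E_iZ_i=0$ for all $i$, then
$$E\Big(\sum_iZ_i\Big)^2\le\sum_{i,j}E\operatorname{Var}_jZ_i. \tag{4.7}$$
Indeed, the Hoeffding component of $\sum Z_i$ for an index set $I$ is $\sum_{i\in I}Z_{i,I}$. Its second moment is at most $|I|\sum_iEZ_{i,I}^2$, and these bounds sum to the right side of (4.7). If no $Z_i$ has components of order above four, that side is at most $4\sum EZ_i^2$.

Applied to each coordinate, (4.7) bounds the left side of (4.6) by $C\sum_{l,i}h_{li}^2h_i=CQ$. It also gives $\sum(k_i-Ek)w_i^0=O_P(\sqrt p)$. Adding $\sum h_i(k_i-Ek)\chi_i$ yields (4.2). The same argument with $k=\zeta$ gives
$$\sum v_iw_i=\sum\zeta_iw_i=pE(\zeta\chi)+O_P(\sqrt p).$$

The linear form $\sum h_iw_i^0$ has variance $O(Q)$. With (4.7) this shows that $\sum h_ik_iw_i^0=O_P(\sqrt Q)$ whenever $Ek^2\le C$, which implies (4.3). Next,
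$$v_iw_i=v_i^0w_i^0+h_i(\zeta_iw_i^0+\chi_iv_i^0)+h_i^2\zeta_i\chi_i .$$
So the last bound and (4.7) give $\sum(k_i-Ek)v_iw_i=O_P(Q+\sqrt Q)$. This proves (4.4).

We have $E|v_iw_i^2-v_i^0(w_i^0)^2|\le Ch_i^2$, so (4.7) proves (4.5) for centred $k$. For constant $k$ it suffices, by polarization, to bound $\sum v_i^3$. Put $H_2=(h_{ij}^2)$, $h=(h_i)$ and $\ell_i=\sum_jh_{ij}^3$. By the moment–cumulant formula, $E(\sum v_i^3)^2$ is a linear combination, with bounded coefficients, of
$$\Big(\sum\ell_i\Big)^2,\quad \sum\ell_i,\quad \|\ell\|^2,\quad \ell^THh,\quad h^THh,\quad \operatorname{tr}(H_2^2H),\quad \operatorname{tr}(H_2HH_2H).$$
Now $|\ell_i|\le h_i$, $\|H_2\|_{op}\le1$ and $|\sum\ell_i|\le\sum_{i,j}h_{ij}^2(h_i+h_j)/2=Q$. So the first term is at most $Q^2$, and the others are at most $p$ in absolute value. ∎

Put $d_i=w_i^4+\Lambda(e_i)$. Then $\sum d_i=O_P(q_n)$, and
$$(1+|u_i|)\,\mathbf I(|u_i|\ge\tfrac12)\le Cd_i,\qquad h_i\bar u_i^2+h_i|\bar u_i-w_i|\le C(h_i^2+d_i). \tag{4.8}$$
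The second bound uses $|\bar u_i|\le|w_i|+|\bar e_i|$ and $|\bar u_i-w_i|\le w_i^2+2|\bar e_i|$.

For $z\in\mathbb R^n$ let $M(z)=\sum z_iX_iX_i^T$. Then $\operatorname{tr}M(z)=\sum h_iz_i$ and $\|M(z)\|_{HS}^2=z^TH_2z\le\sum h_iz_i^2$. For bounded $k$, independence gives $E\|M(k(\varepsilon)-Ek)\|_{HS}^2\le CQ$. Together with (4.3) and (4.8), these facts give
$$[M(k(\varepsilon)-Ek)]+[M(k(\varepsilon)\bar u)]+\sum h_i\bar u_i^2=O_P(q_n). \tag{4.9}$$

Fix a smooth distribution function $\Gamma$ with density supported in $[-1,1]$. Put $\phi=\Gamma'/f$, so that $\phi$ is bounded and $E\phi=1$. For a kernel $\kappa(x,s)$ define
$$K(x,s)=\int_{-\infty}^x\kappa(y,s)f(y)\,dy,\qquad \mu(s)=K(\infty,s),\qquad g(x,s)=K(x,s)-\mu(s)\Gamma(x).$$
We call $\kappa$ *admissible*, with constant $A\ge1$, if:

- $|\kappa|\le A$, and $\kappa(x,s)=0$ for $|x|\ge A$;
- $K$ is $A$-Lipschitz in $s$, and $\mu$ is $C^1$;
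- for almost every $\varepsilon\in\Omega_n$ and all $i$, $\kappa$ is continuous and $K$ is $C^1$ near $(\varepsilon_i,u_i)$.

In that case $g$ is Lipschitz and vanishes for $|x|\ge A$. Put
$$a_i=\kappa(\varepsilon_i,u_i)-\mu(u_i)\phi_i,\qquad a_i'=\frac{\partial_sg(\varepsilon_i,u_i)}{f(\varepsilon_i)},\qquad \xi_i=a_i+a_i'J_{ii}. \tag{4.10}$$
All three are bounded by a constant.

**Lemma 2.** *For an admissible kernel there are $c,C>0$, depending only on $A$, $L$, $f$ and $\Gamma$, such that for $\|\lambda\|_\infty\le c$,*
$$E\,\mathbf I_{\Omega_n}\exp\Big\{\sum\lambda_i\xi_i-2\sum\lambda_i^2a_i^2-C\min(\|\lambda\|^2,\,p\|\lambda\|_\infty^2)\Big\}\le1 .$$

*Proof.* Define $T$ on $\Omega_n$ by $T_i(x)=F(x_i)+\lambda_ig(x_i,u_i(x))$. For small $c$ and every $s$, the function $F+\lambda_ig(\cdot,s)$ is strictly increasing and equals $F$ outside $(-A,A)$. Hence $T$ maps into $(0,1)^n$.

Suppose that $T(x)=T(y)$. For each $i$, either $x_i=y_i$ or both lie in $(-A,A)$. In the second case
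$$\Big(\min_{[-A,A]}f\Big)|x_i-y_i|\le Cc\big(|x_i-y_i|+|u_i(x)-u_i(y)|\big).$$
For small $c$ it follows that $|x_i-y_i|\le|u_i(x)-u_i(y)|/(2L)$ for all $i$. By (B4), $\|D(x-y)\|\le\frac12\|D(x-y)\|$. Thus $T$ is injective.

On an open subset of $\Omega_n$ of full measure, $T$ is $C^1$ with Jacobian $\operatorname{diag}(f(x))(I+G)$, where
$$G=\operatorname{diag}(\lambda a)+\operatorname{diag}(\lambda a')J .$$
The matrix $G_1=D_1GD_1^{-1}$ has trace $\sum\lambda_i\xi_i$. Since diagonal matrices commute, (B4) gives $\|G_1\|_{op}\le\frac12$ for small $c$. Since $J$ has rank at most $p$, it also gives
$$\|G_1\|_{HS}^2\le2\sum\lambda_i^2a_i^2+C\min(\|\lambda\|^2,\,p\|\lambda\|_\infty^2).$$
The series for the logarithm yields $\det(I+G)\ge\exp(\operatorname{tr}G_1-\|G_1\|_{HS}^2)$. Finally, by the change of variables formula, $E\,\mathbf I_{\Omega_n}\det(I+G)$ is the volume of a subset of $(0,1)^n$. ∎

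The next lemma uses only (B1), (B2), (B4) and $S(e)=O_P(q_n)$.

**Lemma 3.** *Consider $m=m_n$ admissible kernels with a common constant. Suppose that $\mu(s)=\mu(0)+\mu'(0)\bar s+O(\bar s^2)$, uniformly. For each kernel put $Z=\sum_i(\kappa(\varepsilon_i,u_i)-\mu(0))X_iX_i^T$. Then*
$$\max\,[Z]\le C\sum h_i|J_{ii}|+O_P(q_n+\log m).$$

*Proof.* By (4.10),
$$\kappa(\varepsilon_i,u_i)-\mu(0)=\xi_i+\mu(0)(\phi_i-1)+\mu'(0)\phi_i\bar u_i+O(\bar u_i^2+|J_{ii}|).$$
In view of (4.1) and (4.9), it remains to bound $[M(\xi)]$.

If $|\lambda_i|>c$, then $|\lambda_i\xi_i|\le C\lambda_i^2$. Applying Lemma 2 to the other coordinates, we get
$$E\,\mathbf I_{\Omega_n}e^{\langle\lambda,\xi\rangle}\le e^{C\|\lambda\|^2}\quad\text{for all }\lambda\in\mathbb R^n .$$
A union bound gives $\max|\sum h_i\xi_i|=O_P(\sqrt{Q\log2m})$.

For the Hilbert–Schmidt norm we use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Let $\eta\sim N(0,H_2)$ be independent of $\varepsilon$, and let $s=1/(4C)$. The eigenvalues of $H_2$ lie in $[0,1]$ and sum to $Q$. Therefore
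$$E\,\mathbf I_{\Omega_n}e^{s\xi^TH_2\xi/2}=E\,\mathbf I_{\Omega_n}e^{\sqrt s\langle\eta,\xi\rangle}\le Ee^{\|\eta\|^2/4}\le e^{Q/2}.$$
Hence $\max\|M(\xi)\|_{HS}^2=O_P(Q+\log2m)$. ∎

We now prove the theorem. Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

*Step 1. Reduction to a grid.* Choose $O(n)$ points spanning $[-t_0,t_0]$, with mesh at most $1/n$. We avoid the countably many atoms of the variables $\hat\varepsilon_i$ and $\varepsilon_i\pm(u_i^2+n^{-2})^{1/2}$.

The largest increment of $n\tilde F_n$ between neighbouring points is $O_P(\log n)$. The oscillation of $\sqrt n\Delta$ between such points is $O_P(1)$, because $\sum|u_i|=O_P(n)$ by (4.8). Since $\hat F_n$ is monotone, it suffices to consider grid points $t$. All bounds below are uniform over the grid.

*Step 2. Removal of the divergence.* The kernels
$$\kappa_t(x,s)=\beta(s)[\mathbf I(x\le t+s)-\mathbf I(x\le t)],\qquad \kappa_t^+(x,s)=\beta(s)\,\mathbf I\big(|x-t|\le(s^2+n^{-2})^{1/2}\big)$$
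are admissible with a common constant, and $|\kappa_t|\le\kappa_t^+$. For both kernels $|\mu(s)|\le C(|\bar s|+1/n)$. Put $U_t=\sum\kappa_t^+(\varepsilon_i,u_i)$ and $U=p+\sum|\bar u_i|$. Since $\|\bar u\|^2=O_P(p)$, we have $U=O_P(\sqrt{np})$.

For $\kappa_t^+$, (4.1) and (4.10) give $\sum\xi_i\ge U_t-CU$ and $\sum a_i^2\le2U_t+CU$. Apply Lemma 2 with all $\lambda_i$ equal to a small positive constant. With probability tending to one, the exponent in that lemma is at most $2\log n$ at all grid points. Therefore $\max_tU_t=O_P(\sqrt{np})$.

For $\kappa_t$ we again have $\sum a_i^2\le2U_t+CU$. Lemma 2 with all $\lambda_i$ equal to $\pm(np)^{-1/4}\sqrt{\log n}$ now gives $\sum\xi_i=O_P((np)^{1/4}\sqrt{\log n})$. By (4.8), $\sum\kappa_t(\varepsilon_i,u_i)$ differs from $n(\hat F_n-\tilde F_n)(t)$ by $O_P(q_n)$. Hence
$$n(\hat F_n-\tilde F_n)(t)=\sum\phi_i\mu_t(u_i)-\sum a_i'J_{ii}+O_P(\rho_n), \tag{4.11}$$
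where $\mu_t(s)=\beta(s)[F(t+s)-F(t)]$ and $a_i'$ belongs to $\kappa_t$.

*Step 3. The first sum in (4.11).* We have
$$\mu_t(u_i)=f(t)u_i+\tfrac12f'(t)(w_i^2+2\bar w_ie_i)+\tfrac16f''(t)w_i^3+O(|w_i|^{3+\alpha}+d_i).$$
If $|w_i|,|e_i|\le\frac14$, this follows from Taylor's formula and $w_i^2|e_i|\le d_i$. Otherwise $d_i\ge4^{-4}$, and every term is $O(d_i)$.

Multiply by $\phi_i$ and sum. By (B3) and (4.2), $\sum(\phi_i-1)u_i=pE(\phi\chi)+O_P(q_n)$. Using also (4.4), (4.5) and the last part of (B3), we get
$$\sum\phi_i\mu_t(u_i)=f(t)\sum u_i+pf(t)E(\phi\chi)+\tfrac12pf'(t)E\chi^2+O_P(\rho_n). \tag{4.12}$$

*Step 4. The second sum in (4.11).* For $|s|<\frac12$ we have $\partial_sg(x,s)=f(t+s)[\mathbf I(x>t+s)-\Gamma(x)]$. Define
$$\kappa_t^*(x,s)=\beta(s)\chi'(x-s)f(t+s)\,\frac{\mathbf I(x>t+s)-\Gamma(x)}{f(x)} .$$
By (4.1), (4.8) and (B5),
$$\sum a_i'J_{ii}=\sum\kappa_t^*(\varepsilon_i,u_i)\,X_i^T(I_p+B)X_i+O_P(q_n).$$
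The function $K$ that belongs to $\kappa_t^*$ is
$$\beta(s)f(t+s)\Big\{[\chi(x-s)-\chi(t)]\,\mathbf I(x>t+s)-\chi(x-s)\Gamma(x)+\int_{-\infty}^x\chi(y-s)\,d\Gamma(y)\Big\}.$$
So these kernels are admissible with a common constant, and
$$\mu_t^*(s)=\beta(s)f(t+s)\Big[\int\chi(y)\Gamma'(y+s)\,dy-\chi(t)\Big]$$
has a uniformly bounded second derivative.

Since $\sum(X_i^TBX_i)^2\le\sum\|BX_i\|^2=\|B\|_{HS}^2$, condition (B5) implies $\sum h_i|J_{ii}|=O_P(q_n)$. Lemma 3 therefore gives $[Z_t]=O_P(\rho_n)$ for the matrices $Z_t$ that belong to $\kappa_t^*$. Using $|\operatorname{tr}(BZ_t)|\le[B]+[Z_t]$, we obtain
$$\begin{aligned}\sum a_i'J_{ii}&=(p+\operatorname{tr}B)\mu_t^*(0)+\operatorname{tr}Z_t+\operatorname{tr}(BZ_t)+O_P(q_n)\\&=pf(t)[E(\phi\chi)-\chi(t)]+O_P(\rho_n).\end{aligned}$$
Subtracting this from (4.12) leaves $\sqrt n\Delta(t)+O_P(\rho_n)$. ∎

## 5. M-estimators in models of increasing dimension

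Let $\hat\theta$ be a root of
$$\sum_iX_i\,\psi(Y_i-X_i^T\hat\theta)=0,$$
where $\psi$ is fixed, $E\psi=0$ and $E\psi'>0$. Put $\chi=\psi/E\psi'$. If $\psi$ is nondecreasing, the roots minimize a coercive convex function, so they form a nonempty compact convex set. In Theorem 2(b) and Theorem 3 we take the root with the smallest residual sum of squares. No symmetry of $f$ or $\psi$ is assumed.

**Theorem 2.** *Assume* (B1). *Let $\psi'$, $\psi''$ and $\psi'''$ be bounded, and let $E\psi^6<\infty$. Suppose that one of the following holds.*

(a) *$\inf\psi'>0$. The design is arbitrary.*

(b) *$\psi$ is bounded and nondecreasing, and $h_*\log^2n\to0$.*

(c) *$\psi$ is bounded, $h_*\log^2n\to0$, $\hat\theta$ is a root with probability tending to one, and $\|u\|_\infty=o_P(1)$. Such an estimator exists if in addition $h_*Q\to0$.*

*Then for every $t_0>0$,*
$$\sup_{|t|\le t_0}|R_n(t)|=O_P\Big(\Big(\frac pn\Big)^{1/4}\sqrt{\log n}+\frac1{\sqrt n}\sum_ih_i^{(3+\alpha)/2}\Big).$$
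*In particular, (2.1) holds if $\alpha=1$ and $Q=o(\sqrt n)$.*

For balanced designs the bound tends to zero when $p=o(n^{(2+\alpha)/(3+\alpha)})$. The existence condition in (c) then reads $p=o(n^{2/3})$. Cases (a) and (c) with $\alpha=0$ thus extend the expansions given by Theorems 2 and 3 of Mammen (1996) to $p=o(n^{2/3})$.

Huber's score is not differentiable, so Mammen's assumptions exclude it. We treat it separately.

**Theorem 3.** *Assume* (B1). *Let $\psi(x)=\max(\tau_1,\min(x,\tau_2))$, with $\tau_1<0<\tau_2$ and $E\psi=0$. If $h_*\log^4n=O(1)$, then (2.2) holds with $q_n=h_*p$. In particular, if $\alpha=1$, then (2.1) holds for balanced designs with $p=o(n^{3/4})$.*

For bounded scores the errors need no moments. Proposition 1 shows that the leverage condition is sharp for the class in Theorem 2(a). We do not claim that it is necessary for each individual score. Discontinuous scores are not covered.

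## 6. Proof of Theorem 2

We verify (B3)–(B5) with $q_n=Q+\sqrt p$. In case (b), conditions (B4) and (B5) are verified after a negligible perturbation of the estimator. Below, $\zeta$ is either $\chi$ or a bounded centred function, and $v=H\zeta(\varepsilon)$.

Call a random vector $\gamma$ *small* if $\|\gamma\|^2=O_P(Q)$ and, except in case (a), $\|\gamma\|_\infty=o_P(1)$. We shall use the elementary inequality
$$\sum|\gamma_iz_i|\le\delta S(z)+\|\gamma\|^2/\delta\qquad\text{if }\|\gamma\|_\infty\le\delta. \tag{6.1}$$

**Lemma 4.** *The vector $v^2$ is small. For bounded centred $k$ there is a small $\gamma$ such that $\sum k_iv_iz_i=\langle\gamma,z\rangle$ for all $z\in V$.*

*Proof.* Take $\gamma=H(k(\varepsilon)v^0)+(h_ik_i\zeta_i)_i$. The Euclidean bounds follow from $Ev_i^4\le Ch_i^2$ and (4.6).

Outside case (a), $\zeta$ is bounded, and Hoeffding's inequality gives $\|v\|_\infty=O_P(\sqrt{h_*\log n})$. The $l$th coordinate of $H(k(\varepsilon)v^0)$ is $\sum_{i\ne j}h_{li}h_{ij}k_i\zeta_j$. Its squared coefficients sum to at most $h_*^2$. It equals four times the average, over all index sets $I$, of the same sum restricted to $i\in I$, $j\notin I$. Two applications of Khintchine's inequality for bounded centred variables bound its $L^r$ norm by $Crh_*$, for $r\ge2$. Taking $r=\log n$ gives $\|\gamma\|_\infty=O_P(h_*\log n)$. ∎

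The next lemma replaces strong convexity. Its proof follows the covering method of Bourgain, Lindenstrauss and Milman (1989). See Jambulapati, Lee, Liu and Sidford (2023) for related sampling results for the Huber loss.

**Lemma 5.** *Let $\eta_1,\dots,\eta_n$ be i.i.d. in $[0,1]$ with mean $\pi=\pi_n$, and let $1\le r=r_n\le n^2$. With probability tending to one, all $z\in V$ with $S(z)\le r$ satisfy*
$$c\pi S(z)-Crh_*\log^2n\le\sum\eta_i\Lambda(z_i)\le C\pi S(z)+Crh_*\log^2n,$$
*where $c$ and $C$ are absolute constants.*

*Proof.* For $z\in V$,
$$\|z\|_\infty^2\le h_*\|z\|^2,\qquad \|z\|^2\le S(z)\max(1,\|z\|_\infty).$$
So $\Lambda(\|z\|_\infty)\le rh_*$ on the set $\mathcal B=\{z\in V:S(z)\le r\}$. Let $\mathcal N(s)$ be the least number of cells of sup-norm diameter at most $s$ into which $\mathcal B$ can be divided.

We use the dual Sudakov inequality [Ledoux and Talagrand (1991), Section 3.3]. For any norm $|\cdot|$ on a Euclidean space, the Euclidean unit ball is covered by $\exp(C(E|G|)^2/\delta^2)$ balls of $|\cdot|$-radius $\delta$, where $G$ is standard normal. For the sup-norm on $V$ we have $(E|G|)^2\le Ch_*\log n$.

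Differences of points of $\mathcal B$ satisfy $S\le8r$. A cell of diameter at most $2s$ therefore lies in a Euclidean ball of squared radius $8r\max(1,2s)$. It follows that $\log\mathcal N(s)\le\log\mathcal N(2s)+Crh_*\log n/\Lambda(s)$. Since $\Lambda(2s)\ge2\Lambda(s)$, iteration gives
$$\log\mathcal N(s)\le Crh_*\log n/\Lambda(s).$$

Consider the $O(\log n)$ powers of two $s\ge1/n$ with $\Lambda(s)\le rh_*$. Divide $\mathcal B$ into $\mathcal N(s/2)$ cells of diameter at most $s/2$. For each cell let $I$ be the set of $i$ such that $|z_i|\ge s$ for some $z$ in the cell. Every $z$ in the cell satisfies
$$\{i:|z_i|\ge s\}\subset I\subset\{i:|z_i|\ge s/2\}.$$
We have $Ee^{-\eta_1}\le e^{-\pi/2}$ and $Ee^{\eta_1}\le e^{2\pi}$. So, with probability at least $1-2e^{-x}$,
$$\tfrac12\pi|I|-x\le\sum_{i\in I}\eta_i\le2\pi|I|+x .$$
Take $x=C'rh_*\log n/\Lambda(s)$ with $C'$ large. Then these inequalities hold for all cells and all $s$, with probability tending to one. Multiply them by $\Lambda(s)$ and sum over $s$. The lemma follows from $rh_*\ge1/n$ and
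$$\tfrac14\Lambda(z_i)-n^{-2}\le\sum_s\Lambda(s)\,\mathbf I(|z_i|\ge s)\le\sum_s\Lambda(s)\,\mathbf I(|z_i|\ge s/2)\le8\Lambda(z_i).\qquad∎$$

*Step 1. The size of $e$.* Put $\Theta(x,s)=\chi(x-s)-\chi(x)+\chi'(x)s$. Since $\chi(\varepsilon)-w$ is orthogonal to $V$,
$$\langle\chi(\varepsilon-w),z\rangle=-\sum(\chi_i'-1)w_iz_i+\sum\Theta(\varepsilon_i,w_i)z_i,\qquad z\in V. \tag{6.2}$$
We have $E\chi'=1$ and $|\Theta(x,s)|\le Cs^2$. By Lemma 4, (6.2) equals $\langle\gamma,z\rangle$ for a small $\gamma$.

In case (a), all $z,z'\in V$ satisfy
$$\langle\chi(\varepsilon-z')-\chi(\varepsilon-z),\,z-z'\rangle\ge c\|z-z'\|^2 . \tag{6.3}$$
Taking $z=u$ and $z'=w$ gives $c\|e\|\le\|\gamma\|$. Hence $\|e\|^2=O_P(Q)$.

In case (c) we use the matrix Hoeffding inequality [Tropp (2012), Theorem 1.3]. For independent centred symmetric $p\times p$ matrices $Z_i$ with $Z_i^2\preceq A_i^2$, $A_i$ nonrandom, it gives
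$$P\Big(\Big\|\sum Z_i\Big\|_{op}\ge x\Big)\le2p\exp\Big(-\frac{x^2}{8\|\sum A_i^2\|_{op}}\Big).$$
For $Z_i=(\chi_i'-1)X_iX_i^T$ we may take $\sum A_i^2\preceq Ch_*I_p$. So, with probability tending to one,
$$\|M(\chi'(\varepsilon))-I_p\|_{op}<\tfrac14. \tag{6.4}$$
Choose $\delta_0>0$ with $\delta_0\sup|\chi''|\le\frac14$. Under (6.4), $M(\chi'(\varepsilon-z))\succeq\frac12I_p$ for $\|z\|_\infty<\delta_0$. Thus (6.3) holds on this convex set, and again $\|e\|^2=O_P(Q)$.

For the existence claim in (c), let $\varrho$ be a primitive of $\chi$. Minimize $\sum\varrho(\varepsilon_i-w_i-z_i)$ over $z\in V$ with $\|z\|\le1+\|\gamma\|/c$. If $h_*Q\to0$, then $\|w+z\|_\infty=o_P(1)$ uniformly on this ball. By (6.3), the outward derivative on the boundary is positive. So the minimum is interior and yields a root.

In case (b), choose an interval $[x_0-3\delta,x_0+3\delta]$ on which $\chi'\ge c$. Put $\eta_i=\mathbf I(|\varepsilon_i-x_0|\le\delta)$, and let $r=r_0q_n$ with a constant $r_0\ge1$. Suppose that $S(e)>r$. Choose $s\in(0,1)$ such that $z=se$ has $S(z)=r$. Monotonicity of $\chi$ gives
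$$\langle\chi(\varepsilon-w-z),z\rangle\ge\langle\chi(\varepsilon-u),z\rangle=0 .$$
With probability tending to one, $\|w\|_\infty\le\delta$ and the event of Lemma 5 occurs. Then, for large $n$,
$$\langle\chi(\varepsilon-w),z\rangle\ge\langle\chi(\varepsilon-w)-\chi(\varepsilon-w-z),z\rangle\ge c\sum\eta_i\Lambda(z_i)\ge c_0r, \tag{6.5}$$
where $c_0>0$ does not depend on $r_0$. By (6.1), the left side is at most $c_0r/2+2\|\gamma\|^2/c_0$, with probability tending to one. Hence
$$P(S(e)>r_0q_n)\le P(\|\gamma\|^2\ge c_0^2r_0q_n/4)+o(1).$$
So $S(e)=O_P(q_n)$ in all three cases.

*Step 2. The rest of* (B3). Every small $\gamma$ satisfies $\sum|\gamma_ie_i|=O_P(q_n)$. This follows from Step 1, by the Cauchy–Schwarz inequality in case (a) and by (6.1) otherwise.

The estimating equation gives $\langle v,\chi(\varepsilon-u)\rangle=0$. Rearranging,
$$\langle v,e\rangle=-\sum(\chi_i'-1)v_iw_i-\sum(\chi_i'-1)v_ie_i+\sum v_i\Theta(\varepsilon_i,u_i). \tag{6.6}$$
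The first two sums are $O_P(q_n)$, by (4.4) and Lemma 4. Taylor's formula gives
$$\Theta(\varepsilon_i,u_i)=\tfrac12\chi_i''w_i^2+O(|w_i|^3+|w_ie_i|+\Lambda(e_i)).$$
Since $|v_i|\Lambda(e_i)\le\Lambda(e_i)+v_i^2|e_i|$, it follows that
$$v_i\Theta(\varepsilon_i,u_i)=\tfrac12\chi_i''v_iw_i^2+O\big(v_i^4+w_i^4+(v_i^2+w_i^2)|e_i|+\Lambda(e_i)\big).$$
By (4.5) and Lemma 4, the third sum in (6.6) is $O_P(q_n)$ too. Thus $\sum\zeta_ie_i=\langle v,e\rangle=O_P(q_n)$.

The choice $\zeta=k-Ek$ bounds the first sum in (B3). For the second, write
$$\sum k_i\bar w_ie_i=Ek\,\langle w,e\rangle+\sum(k_i-Ek)w_ie_i+O\Big(\sum w_i^2|e_i|\Big),$$
and use the choice $\zeta=\chi$ together with Lemma 4.

*Step 3. Condition* (B4). In case (c), let $\Omega_n$ be the set on which (6.4) holds and a root with $\|u\|_\infty<\delta_0$ exists. By (6.3) this root is unique. It agrees with the given estimator with probability tending to one, so we may work with it. By the implicit function theorem, $\Omega_n$ is open and $u$ is $C^1$ on it. For $x,y\in\Omega_n$, (6.3) and the two estimating equations give
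$$c\|u(x)-u(y)\|^2\le\langle\chi(x-u(y))-\chi(y-u(y)),\,u(x)-u(y)\rangle\le C\|x-y\|\,\|u(x)-u(y)\| .$$
So (B4) holds with $D=D_1=I$.

Put $\chi_\nu(x)=\chi(x)+\nu x$, with $\nu=0$ in cases (a) and (c). In case (b), let $u^\nu$ be the fit for the score $\chi_\nu$, $\nu>0$. It minimizes $\sum\varrho(\varepsilon_i-z_i)+\nu\|\varepsilon-z\|^2/2$ over $V$. Hence $\|\varepsilon-u^\nu\|\le\|\varepsilon-u\|$, and every limit point as $\nu\downarrow0$ is a root for $\chi$. By our choice of root, $u^\nu\to u$.

Choose $0<\nu=\nu_n\le1/n$ such that $P(\|u^\nu-u\|_\infty>1/n)\to0$. Then (B3) holds for $u^\nu$, with the same $\chi$. Moreover, with probability tending to one, $\hat F_n(t)$ lies between the values at $t\pm1/n$ of the residual distribution function for $u^\nu$. As in Step 1 of Section 4, the bound (2.2) for $u^\nu$ implies the same bound for $u$. From now on we write $u$ for $u^\nu$.

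In cases (a) and (b) we now have $\inf\chi_\nu'>0$, so $u$ is $C^1$ on $\mathbb R^n$. For any $x,y$,
$$\chi_\nu(x-u(x))-\chi_\nu(y-u(y))=D^2[(x-y)-(u(x)-u(y))],$$
where $D^2$ is a positive diagonal matrix of difference quotients. The left side is orthogonal to $V$. So $D(u(x)-u(y))$ is the orthogonal projection of $D(x-y)$ onto $DV$.

In all three cases, differentiation of the estimating equation gives
$$J=X\Sigma^{-1}X^TW,\qquad W=\operatorname{diag}(\chi'(\hat\varepsilon)+\nu),\qquad \Sigma=X^TWX .$$
In cases (a) and (b), $W^{1/2}JW^{-1/2}$ is an orthogonal projection. This proves (B4) with $L=1$.

*Step 4. Condition* (B5). We have $\chi'(\hat\varepsilon_i)-1=(\chi_i'-1)-\chi_i''\bar u_i+O(\bar u_i^2)$. By (4.9) and $\nu\le1/n$,
$$[\Sigma-I_p]=O_P(q_n). \tag{6.7}$$
The matrix $\Sigma$ is positive definite. Let $\Pi$ be its spectral projection for the eigenvalues below $\frac12$. Then $\operatorname{rank}\Pi\le4\|\Sigma-I_p\|_{HS}^2$.

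Put $B=\Sigma^{-1}(I_p-\Pi)-I_p$. An eigenvalue $x$ of $\Sigma$ corresponds to an eigenvalue $x'$ of $B$ with
$$|x'|\le2|x-1|,\qquad |x'+x-1|\le8(x-1)^2 .$$
Hence $[B]=O_P(q_n)$. The representation in (B5) holds with
$$b_i=W_{ii}X_i^T\Sigma^{-1}\Pi X_i+\nu X_i^T(I_p+B)X_i .$$
In case (c) these numbers vanish. Otherwise they are nonnegative, and their sum is at most $\operatorname{rank}\Pi+2\nu p=O_P(q_n)$. Theorem 1 now applies. ∎

## 7. Proof of Theorem 3

Put $q_n=h_*p+\sqrt p$. The term $\sqrt p$ is absorbed by the first term of (2.2). We follow case (b) of Section 6 and replace the arguments that used smoothness of $\psi$.

Let $y_i$ be the distance from $\varepsilon_i$ to $N=\{\tau_1,\tau_2\}$. Then $P(y_i\le s)\le Cs$. Since $\partial_s\Theta(x,s)=\chi'(x)-\chi'(x-s)$,
$$|\Theta(\varepsilon_i,s)-\Theta(\varepsilon_i,s')|\le C|s-s'|\,\mathbf I(y_i\le\max(|s|,|s'|)). \tag{7.1}$$

*Step 1. Observations near a corner of $\psi$.* Put $m_i=|v_i|+|w_i|$ and $\omega_i=(1+y_i^2/h_*)^{-1}$. Then $\|m\|_\infty=o_P(1)$ and $E\omega_i\le C\sqrt{h_*}$. Let $r=r_0q_n$. By Lemma 5 and $h_*\log^4n=O(1)$, with probability tending to one,
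$$\sum\omega_i\Lambda(z_i)\le Cr\sqrt{h_*}\quad\text{for all }z\in V\text{ with }S(z)\le r .$$
Next,
$$\Xi^2:=\sqrt{h_*}\sum\omega_i^{-1}m_i^2\,\mathbf I(y_i\le2m_i)\le\sqrt{h_*}\sum\omega_im_i^2(1+4m_i^2/h_*)^2 .$$
We have $m_i\le|v_i^0|+|w_i^0|+Ch_i$, and this bound is independent of $\varepsilon_i$. Hence $E\Xi^2\le Ch_*p$.

Separate the coordinates with $|z_i|>1$, and apply the Cauchy–Schwarz inequality to the others. With probability tending to one, all $z\in V$ with $S(z)\le r$ satisfy
$$\sum m_i|z_i|\,\mathbf I(y_i\le2m_i)\le\|m\|_\infty r+C\,\Xi\sqrt r. \tag{7.2}$$

*Step 2. Condition* (B3). Inequality (6.5) remains valid. In (6.2), bound the first sum by Lemma 4 and (6.1), and the second by (7.1) and (7.2). Outside an event of probability $o(1)$, $S(e)>r$ then implies $r\le C(\|\gamma\|^2+\Xi^2)$. Here $\gamma$ is small and $C$ does not depend on $r_0$. Thus $S(e)=O_P(q_n)$.

As in Section 6, the rest of (B3) follows once the last sum in (6.6) is shown to be $O_P(q_n)$. If $|e_i|\ge m_i$ and $m_i\le1$, then $|v_ie_i|\le\Lambda(e_i)$. So on the event $\|m\|_\infty\le1$, (7.1) gives
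$$|v_i|\,|\Theta(\varepsilon_i,u_i)-\Theta(\varepsilon_i,w_i)|\le C\Lambda(e_i)+Cm_i|e_i|\,\mathbf I(y_i\le2m_i).$$
By (7.2), these terms sum to $O_P(q_n)$.

Using (7.1) again, and integrating first over $\varepsilon_i$, we get
$$E|v_i\Theta(\varepsilon_i,w_i)-v_i^0\Theta(\varepsilon_i,w_i^0)|\le Ch_i\,E(|v_i^0|+|w_i^0|+h_i)^2\le Ch_i^2 .$$
It remains to bound $\sum v_i^0\Theta(\varepsilon_i,w_i^0)$. Put $\vartheta(s)=E\Theta(\varepsilon_1,s)$. Then $\vartheta(0)=0$ and
$$\vartheta'(s)=1-\frac{F(\tau_2+s)-F(\tau_1+s)}{F(\tau_2)-F(\tau_1)} .$$
Therefore $\vartheta(s)=\frac12\vartheta''(0)s^2+O(|s|^3)$ on $\mathbb R$. By (4.5),
$$\sum v_i^0\vartheta(w_i^0)=\tfrac12\vartheta''(0)\sum v_iw_i^2+O_P(Q)=O_P(q_n).$$

Finally, $Z_i=v_i^0[\Theta(\varepsilon_i,w_i^0)-\vartheta(w_i^0)]$ satisfies $E_iZ_i=0$ and $EZ_i^2\le Ch_i^2$. For $j\ne i$, a change of $\varepsilon_j$ changes $Z_i$ by at most $C|h_{ij}|(|v_i^0|+|w_i^0|+|h_{ij}|)$. Hence $E\operatorname{Var}_jZ_i\le Ch_{ij}^2h_i$. By (4.7), $\sum Z_i=O_P(\sqrt Q)$. This proves (B3).

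*Step 3. Conditions* (B4) *and* (B5). Pass to $u^\nu$ as in Step 3 of Section 6. By strong convexity, this fit is continuous in $\varepsilon$. So the set $\Omega_n$ on which no residual lies in $N$ is open. On it, $u$ is $C^1$ by the implicit function theorem.

This set has probability one for large $n$. To see this, fix the $\varepsilon_j$, $j\ne i$, and suppose that $\hat\varepsilon_i=\tau\in N$. Then
$$\sum_{j\ne i}X_j\chi_\nu\big(\varepsilon_j-X_j^T(\hat\theta-\theta)\big)=-X_i\chi_\nu(\tau).$$
This equation has at most one solution $\hat\theta$, because $\chi_\nu$ is strictly increasing and $h_i<1$. So at most one value of $\varepsilon_i$ is possible. The two inequalities of (B4) hold as before, with $L=1$.

The kernel $\beta(s)\chi'(x-s)$ is admissible, with $\mu(s)=\beta(s)(1-\vartheta'(s))$ and $\mu(0)=1$. By (4.1), $\sum h_i|J_{ii}|\le h_*p$. Lemma 3 therefore gives
$$[M(\beta(u)\chi'(\hat\varepsilon))-I_p]=O_P(q_n).$$
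By (4.8) the factor $\beta(u)$ may be removed, which proves (6.7). The remainder of Step 4 of Section 6 yields (B5), and Theorem 1 applies. ∎
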